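# An asymptotically exact PAC-Bayesian bound for gradient flow on high-dimensional multi-index models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a computable upper bound on the population loss of the deterministic classifier that gradient flow returns when run on all $m$ training examples from a random initialisation. The bound is valid for every data distribution and every loss in $[0,1]$, provided that the objective is a sum of twice continuously differentiable per-example terms and that the flow exists. We prove that it is also tight for multi-index models with a Gaussian initialisation, a possibly non-convex surrogate loss with bounded derivatives, sub-Gaussian features with bounded Gram matrix, and a bounded time horizon. In this regime the generalisation gap can be of constant order. Yet, with probability tending to one, the bound exceeds the true loss by only $O(\log m/\sqrt m)$, whatever the number of parameters. In a linear example, the test error and our bound both tend to about $0.294$, while the usual disintegrated kl bound stays above $0.68$ for every prior.

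## 1. Introduction

A central aim of PAC-Bayesian learning is to use a single dataset both to train a predictor and to certify its performance (Dziugaite and Roy, 2017; Pérez-Ortiz et al., 2021). Most certificates concern randomised predictors, but disintegrated bounds hold for one draw from the posterior (Catoni, 2007; Blanchard and Fleuret, 2007; Rivasplata et al., 2020). Clerico et al. (2022) observed that a model trained by gradient flow is such a draw, because its initialisation is random, and that its density can be computed by integrating the objective's Laplacian along the trajectory. This gives a bound for an ordinary deterministic classifier under almost no assumptions. Clerico et al. (2025) extended it to discrete-time algorithms.

These bounds add a complexity term to the training error, and they are accurate when that term is small. An over-parameterised model, however, can fit each training example individually, so that its generalisation gap does not vanish. The complexity is then of order $m$, and there is no reason for the bound to be close to the test error. We ask whether a bound that holds in the same generality can recover the test error in this situation.

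We show that it can. The idea is to keep the trained classifier fixed, and to run the flow *backwards* from it with a few examples left out of the objective. This tells us how likely the same classifier would have been had those examples not been seen. Averaging over the examples left out gives a disintegrated bound with three properties.

- It is valid for all data distributions, all losses in $[0,1]$, and all $C^2$ per-example surrogate losses for which the flow exists (Theorem 2). No example is withheld from training and no noise is added. Evaluating it takes at most $2m$ backward flows.
- For smooth multi-index models with Gaussian initialisation, sub-Gaussian features, bounded Gram matrix and bounded horizon, it is within $O(\log m/\sqrt m)$ of the population loss with probability tending to one (Theorem 3). Up to the logarithm, this is the accuracy of a fresh test set of size $m$. The labels are arbitrary and the certified loss can be discontinuous.
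- In an example of this kind, no choice of prior makes the usual kl bound consistent, even if the prior is learnt on a fixed part of the data (Proposition 6).

Priors learnt on a subset of the data are well established (Negrea et al., 2019; Mhammedi et al., 2019; Dziugaite et al., 2021), and Clerico et al. (2022, Section 5.6) already evaluate such a prior by a backward flow. Our density ratios are those of importance-sampling cross-validation (Gelfand et al., 1992; Vehtari et al., 2017), where they yield a point estimate. Averaging products over subsets is the approach to Chernoff bounds of Schmidt et al. (1995) and Impagliazzo and Kabanets (2010). We compute the average by sequential importance sampling (Rosenbluth and Rosenbluth, 1955).

Two other lines of work have a similar goal. In high-dimensional linear models, the risk of gradient descent can be estimated consistently (Patil et al., 2024), and at rate $m^{-1/2}$ for Gaussian designs (Bellec and Tan, 2024). Those guarantees rest on the model assumptions, which we need only for tightness. Alternatively, one can certify a surrogate model and transfer the certificate, which requires unlabelled data and costs the disagreement between the two models (Bazinet et al., 2026; Göring et al., 2026). Some restriction on tightness is to be expected, since no bound is uniformly tight in over-parameterised settings (Gastpar et al., 2024).

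## 2. Notation and setting

The training dataset $s=(z_1,\dots,z_m)$ consists of $m\ge4$ independent draws from a distribution $\mu$. A hypothesis is a vector $h\in\mathbb R^N$, assessed by a measurable loss $\ell(h,z)\in[0,1]$, such as the 01-loss. Its population loss is $\mathcal L(h)=\int\ell(h,z)\,d\mu(z)$. We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm.

Training uses a measurable surrogate $\hat\ell(h,z)$, of class $C^2$ in $h$. For $I\subseteq[m]$, let $s_I=(z_i)_{i\in I}$ and consider the dynamics

$$\partial_th_t=-\nabla\mathcal C_I(h_t),\qquad \mathcal C_I(h)=\sum_{i\in I}\hat\ell(h,z_i).$$

The initialisation $h_0$ is independent of $s$ and has a positive density $\rho_0$. We fix $T>0$ and assume that solutions exist on $[0,T]$ for all initial points and all datasets. As the objective is a sum, our horizon $T$ corresponds to the horizon $mT$ for the averaged objective. The classifier to be certified is $h_T$, trained with $I=[m]$.

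Let $\rho^I_t$ be the density at time $t$ when training on $I$, and set $\rho^I=\rho^I_T$. To evaluate it at $h$, solve the backward flow $\partial_tg_t=\nabla\mathcal C_I(g_t)$ with $g_0=h$. The flow map is injective, so Liouville's formula gives (Chen et al., 2018; Clerico et al., 2022)

$$\log\rho^I(h)=\log\rho_0(g_T)+\int_0^T\Delta\mathcal C_I(g_t)\,dt. \tag{1}$$

If the backward flow does not exist up to time $T$, then $\rho^I(h)=0$.

Finally, $\mathbb P_n$ and $\mathbb E_n$ refer to an ordinary training run on $n$ examples, that is, to $s\sim\mu^n$ and $h\sim\rho^{[n]}$.

## 3. A disintegrated bound averaged over data splits

Define

$$u(h,z)=\frac{2-\ell(h,z)}{2-\mathcal L(h)}\in[1/2,2],$$

so that $\int u(h,z)\,d\mu(z)=1$ for every $h$. For a fixed set $B$ of $k$ indices, the variable

$$\frac{\rho^{[m]\setminus B}(h_T)}{\rho^{[m]}(h_T)}\prod_{i\in B}u(h_T,z_i) \tag{2}$$

has expectation at most one. Markov's inequality turns this into a disintegrated bound with the data-dependent prior $\rho^{[m]\setminus B}$. We use instead the average of (2) over all $B$, which can be exponentially larger than a typical term.

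The following procedure estimates this average. Fix an integer $1\le k\le\sqrt m$, and let $b=\lceil\sqrt m\rceil$ and $I_0=[m]$. For $\tau=1,\dots,k$:

1. Draw $b$ candidates uniformly from $I_{\tau-1}$, with replacement.
2. Using (1), give candidate $i$ the weight
$$\big(2-\ell(h_T,z_i)\big)\frac{\rho^{I_{\tau-1}\setminus\{i\}}(h_T)}{\rho^{I_{\tau-1}}(h_T)},$$
and let $W_\tau$ be the mean of the $b$ weights.
3. Select one candidate with probability proportional to its weight, and remove it from $I_{\tau-1}$ to obtain $I_\tau$.

If $W_\tau=0$, we stop and set all later $W$'s to zero. The classifier $h_T$ never changes. Our bound is

$$\mathcal B=2-(\delta\,W_1\cdots W_k)^{1/k}. \tag{3}$$

Writing $\omega_\tau=W_1\cdots W_\tau/(2-\mathcal L(h_T))^\tau$, we have

$$\mathcal B-\mathcal L(h_T)=\big(2-\mathcal L(h_T)\big)\big(1-(\delta\omega_k)^{1/k}\big). \tag{4}$$

So validity requires an upper bound on $\omega_k$, and tightness a lower bound. Both start from the next lemma.

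**Lemma 1** *For every $0\le\tau\le k$ and every measurable $\psi\ge0$,*
$$\mathbb E\big[\omega_\tau\,\psi(s_{I_\tau},h_T)\big]\le\mathbb E_{m-\tau}[\psi(s,h)].$$

**Proof** Given $(s,h_T)$ and the previous rounds, the expectation of $W_\tau\mathbf 1\{i\text{ is removed}\}$ is the weight of $i$ divided by $|I_{\tau-1}|$. Fix distinct indices $i_1,\dots,i_\tau$, with complement $I$. The density ratios telescope, so

$$\mathbb E\big[\omega_\tau\mathbf 1\{i_1,\dots,i_\tau\text{ are removed in this order}\}\,\big|\,s,h_T\big]\le\frac{(m-\tau)!}{m!}\,\frac{\rho^I(h_T)}{\rho^{[m]}(h_T)}\prod_{i\notin I}u(h_T,z_i).$$

The inequality accounts for intermediate densities that vanish. Multiply by $\psi(s_I,h_T)$ and integrate against $\rho^{[m]}(h)\,dh\,d\mu^m(s)$. Neither $\rho^I$ nor $\psi(s_I,\cdot)$ depends on the removed examples, so each factor $u$ integrates to one. Summing over the $m!/(m-\tau)!$ sequences concludes the proof. $\blacksquare$

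**Theorem 2** *In the setting of Section 2, for any $\delta\in(0,1)$, we have $\mathcal L(h_T)\le\mathcal B$ with probability at least $1-\delta$ over the dataset, the initialisation and the sampling of indices.*

**Proof** Lemma 1 gives $\mathbb E\,\omega_k\le1$. Hence $\delta\omega_k\le1$ with probability at least $1-\delta$, and (4) applies. $\blacksquare$

## 4. Tightness under gradient flow dynamics

We now consider multi-index models, in which each example sees the parameters through $p$ linear measurements. Each $z$ determines a $p\times N$ matrix $X_z$, and we write $X_i=X_{z_i}$.

**(A1)** The density $\rho_0$ is standard Gaussian and $\hat\ell(h,z)=\phi(X_zh,z)$. Each $\phi(\cdot,z)$ is $C^6$, with partial derivatives of orders $1$ to $6$ bounded by $\beta$.

**(A2)** For every unit vector $v\in\mathbb R^N$, we have $\mathbb E\exp(m|X_zv|^2/\kappa^2)\le2$.

**(A3)** With probability at least $1-m^{-2}$, we have $\|\sum_{i=1}^mX_i^\top X_i\|\le\kappa^2$.

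The basic example is a linear model with isotropic features of norm about one, in dimension proportional to $m$. In time $T$, each example can then change its own prediction by a constant amount. Further examples are in Section 6.

From now on, $C$ and $c$ denote positive constants that depend only on $(p,\beta,\kappa,T)$ and may change between occurrences. The following is our main result.

**Theorem 3** *Assume (A1)–(A3). For any measurable loss in $[0,1]$, any $\delta\in(0,1)$ and any integer $1\le k\le\sqrt m$, with probability at least $1-Ck\sqrt{(\log m)/m}$,*
$$\mathcal B\le\mathcal L(h_T)+\frac{2\log(2/\delta)}{k}.$$
*In particular, for $k=\lceil\sqrt m/\log m\rceil$, with probability at least $1-C/\sqrt{\log m}$,*
$$\mathcal B\le\mathcal L(h_T)+\frac{2\log(2/\delta)\log m}{\sqrt m}.$$

The proof rests on two properties of the posterior density as a function of the dataset. For $m/2\le n\le m$ and distinct $i,j\in[n]$, let

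$$r_i=\frac{\rho^{[n]\setminus\{i\}}(h)}{\rho^{[n]}(h)},\qquad r_{ij}=\frac{\rho^{[n]\setminus\{i,j\}}(h)}{\rho^{[n]}(h)},\qquad J_{ij}=\log\frac{r_{ij}}{r_ir_j},$$

and set $J_{ii}=0$. Under (A1) the vector fields are globally Lipschitz, so all these densities are positive.

**Lemma 4** *Under (A1)–(A3), there are events $F_i$, determined by $(s,h)$, such that $\mathbb E_n[r_i\mathbf 1_{F_i^c}]\le Cm^{-2}$ and $\mathbb E_n[r_i^2\mathbf 1_{F_i}]\le C$.*

**Lemma 5** *Under (A1)–(A3), we have $\|J\|\le C\log m$ on an event $G$ with $\mathbb P_n(G^c)\le2m^{-2}$.*

The first lemma limits the effect of a single example on the density. The second says that the effects of different examples almost multiply. The use of an operator norm bound on interactions is inspired by Chatterjee's (2007) analysis of pseudo-likelihood in spin glasses. Both lemmas are proved in the appendices.

**Proof of Theorem 3** We first study one round under $\mathbb P_n$. Put

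$$u_i=u(h,z_i),\qquad v_i=r_iu_i\mathbf 1_{F_i\cap G},\qquad\bar v=\frac1n\sum_iv_i.$$

Integrating out the omitted examples gives $\mathbb E_n[r_iu_i]=\mathbb E_n[r_{ij}u_iu_j]=1$. By Lemmas 4 and 5, we have $\mathbb E_nv_i^2\le C$ and

$$1-\mathbb E_nv_i\le2\,\mathbb E_n[r_i\mathbf 1_{F_i^c}]+2\sqrt{\mathbb E_n[r_i^2\mathbf 1_{F_i}]\,\mathbb P_n(G^c)}\le\frac Cm.$$

Since $1\le e^x-x$, and the $v_i$ are non-negative and vanish outside $G$,

$$\sum_{i\ne j}v_iv_j\le\sum_{i\ne j}v_iv_je^{J_{ij}}-v^\top Jv\le\sum_{i\ne j}r_{ij}u_iu_j+C|v|^2\log m.$$

Thus $\mathbb E_n\bar v^2\le1+C(\log m)/m$, and

$$\mathbb E_n(\bar v-1)^2\le\frac{C\log m}{m}. \tag{5}$$

After the first round, $(s_{I_{\tau-1}},h_T)$ is no longer distributed as an ordinary training run. Lemma 1 lets us use (5) nonetheless. In round $\tau$, set $n=m-\tau+1$, evaluate the $v_i$ at $(s_{I_{\tau-1}},h_T)$, and let $V_\tau$ be their mean over the $b$ candidates. Then $\omega'_\tau=V_1\cdots V_\tau\le\omega_\tau$. Given the past, $V_\tau$ has mean $\bar v$ and variance at most $|v|^2/(nb)$.

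For $\chi(x)=x/(1+x)$ and $x,y\ge0$,

$$\chi(xy)-\chi(x)=\frac{x(y-1)}{(1+x)^2}-\frac{x^2(y-1)^2}{(1+x)^2(1+xy)}\ge\frac{x(y-1)}{(1+x)^2}-\frac{x(y-1)^2}{4}.$$

Take $x=\omega'_{\tau-1}$ and $y=V_\tau$, and condition on the past. Using $\omega'_{\tau-1}\le\omega_{\tau-1}$, Lemma 1 and (5),

$$\mathbb E\chi(\omega'_\tau)-\mathbb E\chi(\omega'_{\tau-1})\ge-\mathbb E_n\Big[|\bar v-1|+\frac{(\bar v-1)^2}{4}+\frac{|v|^2}{4nb}\Big]\ge-C\sqrt{\frac{\log m}{m}}.$$

We have $\chi(\omega'_0)=1/2$ and $\mathbb E\,\omega'_k\le1$. Summing over the rounds therefore gives

$$\mathbb E\,\frac{(\omega'_k-1)^2}{1+\omega'_k}=\mathbb E\big[1+\omega'_k-4\chi(\omega'_k)\big]\le Ck\sqrt{\frac{\log m}{m}}.$$

The variable on the left is at least $1/6$ when $\omega'_k\le1/2$. So $\omega_k\ge1/2$ with the stated probability. On this event, (4) gives $\mathcal B-\mathcal L(h_T)\le2(1-(\delta/2)^{1/k})\le2\log(2/\delta)/k$. $\blacksquare$

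## 5. Analysis and discussion

### 5.1. What happens to the complexity term

The following informal picture explains the gain. With a fixed split, the logarithm of (2) charges roughly $-\log r_i$ for each example in $B$. When the model fits individual examples, this charge has a positive mean of constant order. In (3), the ratios enter through their arithmetic mean, which is close to one.

The ratios also reweight the training losses, giving more weight to examples whose removal makes $h_T$ more likely. By (5), this reweighting corrects the optimism of the training error. The Laplacian integrals in (1) can be of order $m$, but only their differences appear.

### 5.2. Confidence intervals and optimality

Let $\mathcal B'$ be the bound obtained for the loss $1-\ell$. By Theorem 2, the interval $[1-\mathcal B',\mathcal B]$ contains $\mathcal L(h_T)$ with probability at least $1-2\delta$. A user can therefore see whether the certificate is tight without checking (A1)–(A3). Under those assumptions, the width is at most $4\log(2/\delta)/k$ with probability at least $1-Ck\sqrt{(\log m)/m}$.

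The exponent $1/2$ in Theorem 3 cannot be improved. The case $\phi=0$ already contains the problem of bounding a Bernoulli mean from $m$ observations.

### 5.3. Long horizons and large eigenvalues

Theorem 2 holds for every $T$, but the constant in Theorem 3 comes from Gronwall's inequality and grows very quickly with $T$, $\beta$ and $\kappa$. This reflects a real obstacle. If the flow contracts strongly in some direction, the posteriors with and without an example can be almost singular, and then $r_i$ is typically tiny. We make no claim of tightness for training until convergence, or for Gram matrices with diverging eigenvalues.

### 5.4. Other training algorithms

The proof of Theorem 2 only uses that $\rho^I$ is a probability density determined by $s_I$, and that $h_T\sim\rho^{[m]}$. It thus applies to gradient descent with invertible updates, where log-determinants replace the Laplacian (Clerico et al., 2025). We have proved Theorem 3 only for exact continuous-time dynamics, and we do not analyse numerical errors in (1).

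## 6. Linear models and narrow networks

### 6.1. Models satisfying the assumptions

When $N=O(m)$, condition (A3) follows from (A2) after enlarging $\kappa$. Indeed, for a unit vector $v$, (A2) gives $\mathbb P(\sum_i|X_iv|^2>a\kappa^2)\le2^me^{-am}$. It suffices to take a union bound over a $1/2$-net of the sphere with at most $5^N$ points.

Suppose that the input $x$ has dimension proportional to $m$ and that $\sqrt m\,x$ is uniformly sub-Gaussian in all directions. The labels may depend on $x$ in any way. Then Theorem 3 covers linear classifiers with a fixed number of classes, trained with the linear, logistic or cross-entropy loss.

It also covers tanh networks of fixed width and depth trained with these losses. Write $h=(h',h'')$, where $h'$ is the first layer, and set $X_zh=(h'x,\,h''/\sqrt m)$. The weights of the later layers are taken to be smooth bounded functions of $h''/\sqrt m$, with bounded derivatives. All layers are trained, and the objective is non-convex.

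### 6.2. Linear loss

We compare (3) with the standard bound. Let $B\subseteq[m]$ be fixed, let $\mathcal L_B$ be the empirical loss on $B$, and let $\pi$ be a prior density that may depend on $\mu$ and on the examples outside $B$. The disintegrated kl bound is

$$\mathrm{kl}^{-1}\left(\mathcal L_B(h_T)\,\middle|\,\frac1{|B|}\Big(\log\frac{\rho^{[m]}(h_T)}{\pi(h_T)}+\log\frac{2\sqrt{|B|}}{\delta}\Big)\right), \tag{6}$$

where $\mathrm{kl}^{-1}(q|a)=\sup\{q'\in[0,1]:\mathrm{kl}(q\|q')\le a\}$ and $\mathrm{kl}$ is the binary relative entropy. For $B=[m]$ and $\pi=\rho_0$, this is the tighter of the two explicit bounds of Clerico et al. (2022).

**Proposition 6** *Let $N=m$, $x\sim\mathcal N(0,\mathrm{Id}/m)$ and $y=\mathrm{sign}(x^1)$. Train with $\hat\ell(h,z)=-y\langle h,x\rangle$, $h_0\sim\mathcal N(0,\mathrm{Id})$ and $T=3$. Let $\ell$ be the 01-loss, fix $\delta$, and take $k=\lceil\sqrt m/\log m\rceil$. As $m\to\infty$:*

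1. *Both $\mathcal L(h_T)$ and $\mathcal B$ converge in probability to $\frac1\pi\arctan(\sqrt{5\pi}/3)\approx0.294$.*
2. *The expected training error is eventually below $0.18$.*
3. *For any fixed sets $B$ with $|B|\to\infty$ and any priors as above, (6) exceeds $0.68$ with probability tending to one.*

**Proof** Put $\xi_i=y_ix_i$, so that $h_T=h_0+3\sum_i\xi_i$. The first coordinate of $\xi_i$ is half-normal, and the others are independent $\mathcal N(0,1/m)$ variables. Hence $h_T^1/\sqrt m\to3\sqrt{2/\pi}$, while the squared norm of the remaining coordinates, divided by $m$, tends to $10$. The population error is the angle between $h_T$ and the first axis divided by $\pi$, which gives its limit. Theorem 3 bounds $\mathcal B$ from above. From below, use (4) and $\mathbb P(\omega_k>m)\le1/m$.

For the second claim, write $\langle h_T,\xi_i\rangle=3|\xi_i|^2+\langle h_T-3\xi_i,\xi_i\rangle$, and note that $h_T-3\xi_i$ is independent of $\xi_i$. The first term tends to $3$. In the second, the first coordinate contributes a non-negative amount with probability tending to one, and the rest is asymptotically $\mathcal N(0,10)$. Finally, $\mathbb P(\mathcal N(0,10)<-3)<0.18$.

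For the last claim, let $\bar\rho$ be the conditional density of $h_T$ given the examples outside $B$ and the first coordinates of all the $\xi_i$. Since $\mathbb E[\pi(h_T)/\bar\rho(h_T)]\le1$, replacing $\bar\rho$ by $\pi$ lowers the log density ratio by at most $O_P(1)$.

Let $a=9|B|/m$. The variable $\log(\rho^{[m]}/\bar\rho)(h_T)$ is a sum of $m-1$ independent copies of $\frac12\log(1+a)+\frac12(Z^2-Z'^2)$, where $Z,Z'$ are standard jointly Gaussian with squared correlation $1/(1+a)$. Each term has variance $a/(1+a)$, so the total variance is at most $9|B|$. By concavity, the mean is at least $\frac{m-1}{2m}|B|\log10$. The second argument in (6) is thus at least $\frac12\log10-o_P(1)$. We conclude from $\mathrm{kl}^{-1}(q|a')\ge1-e^{-a'}$ and $1-10^{-1/2}>0.68$. $\blacksquare$

## 7. Conclusion

Under (A1)–(A3) and for a bounded horizon, the randomness of the initialisation suffices to certify the test error of a classifier trained by gradient flow on all the data, nearly as accurately as a fresh test set would. This holds even when the classifier overfits by a constant amount. When those assumptions fail, the certificate remains valid.

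The main limitations are the cost of order $m$ backward flows and the regime in which tightness is proved. Extending tightness to discrete-time algorithms and to features with a few large eigenvalues remains open, as does an empirical evaluation.

## References

M. Bazinet, V. Zantedeschi, and P. Germain. Bound to disagree: Generalization bounds via certifiable surrogates. *arXiv:2602.23128*, 2026.

P.C. Bellec and K. Tan. Uncertainty quantification for iterative algorithms in linear models with application to early stopping. *arXiv:2404.17856*, 2024.

G. Blanchard and F. Fleuret. Occam's hammer. *COLT*, 2007.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes Monograph Series, 2007.

S. Chatterjee. Estimation in spin glasses: A first step. *Annals of Statistics*, 35, 2007.

R.T.Q. Chen, Y. Rubanova, J. Bettencourt, and D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.

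E. Clerico, G. Deligiannidis, B. Guedj, and A. Doucet. A PAC-Bayesian bound for deterministic classifiers. Early version of *arXiv:2209.02525*, 2022.

E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, and A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. *ALT*, 2025.

G.K. Dziugaite and D.M. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*, 2017.

G.K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino, and D.M. Roy. On the role of data in PAC-Bayes bounds. *AISTATS*, 2021.

N. El Karoui, D. Bean, P.J. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 110, 2013.

M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. *ICLR*, 2024.

A.E. Gelfand, D.K. Dey, and H. Chang. Model determination using predictive distributions with implementation via sampling-based methods. *Bayesian Statistics 4*, 1992.

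N. Göring, S. Zhang, B. DeMoss, and A.A. Louis. Escaping parameter space: Tight generalization bounds via representation quality. *arXiv:2610.23729*, 2026.

R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. *RANDOM*, 2010.

Z. Mhammedi, P. Grünwald, and B. Guedj. PAC-Bayes un-expected Bernstein inequality. *NeurIPS*, 2019.

J. Negrea, M. Haghifam, G.K. Dziugaite, A. Khisti, and D.M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. *NeurIPS*, 2019.

P. Patil, Y. Wu, and R.J. Tibshirani. Failures and successes of cross-validation for early-stopped gradient descent. *AISTATS*, 2024.

M. Pérez-Ortiz, O. Rivasplata, J. Shawe-Taylor, and C. Szepesvári. Tighter risk certificates for neural networks. *JMLR*, 22, 2021.

O. Rivasplata, I. Kuzborskij, C. Szepesvári, and J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. *NeurIPS*, 2020.

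M.N. Rosenbluth and A.W. Rosenbluth. Monte Carlo calculation of the average extension of molecular chains. *Journal of Chemical Physics*, 23, 1955.

J.P. Schmidt, A. Siegel, and A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 8, 1995.

A. Vehtari, A. Gelman, and J. Gabry. Practical Bayesian model evaluation using leave-one-out cross-validation and WAIC. *Statistics and Computing*, 27, 2017.

## Appendix A. Comparing two backward flows

Throughout the appendices the dataset has size $n$, and $\phi_l=\phi(\cdot,z_l)$. By (A3), with probability at least $1-m^{-2}$, all $v\in\mathbb R^N$ and $y_1,\dots,y_n\in\mathbb R^p$ satisfy

$$\sum_l|X_lv|^2\le\kappa^2|v|^2,\qquad\Big|\sum_lX_l^\top y_l\Big|^2\le\kappa^2\sum_l|y_l|^2. \tag{7}$$

Let $g$ be a backward flow for $I\subseteq[n]$. To each $l\in[n]$ we attach the state $\sigma_l=(X_lg_t,\mathbf 1_{l\in I})\in\mathbb R^p\times[0,1]$. With $f_l(\theta,w)=w\nabla\phi_l(\theta)$, the flow reads $\partial_tg_t=\sum_lX_l^\top f_l(\sigma_l)$.

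As in the adjoint method of optimal control, define

$$H_l(\theta,w)=w\Big(\langle X_l\lambda_t,\nabla\phi_l(\theta)\rangle+\mathrm{Tr}\big[X_lX_l^\top\nabla^2\phi_l(\theta)\big]\Big),$$

where $\lambda$ solves the linear equation

$$\partial_t\lambda_t=-\sum_lX_l^\top\nabla_\theta H_l(\sigma_l),\qquad\lambda_T=-g_T. \tag{8}$$

Under (7), the derivatives of orders $0$ to $4$ of $f_l$ are bounded by $C$ on $\mathbb R^p\times[0,1]$, and those of $H_l$ by $C(1+|X_l\lambda_t|)$.

Let $g'$ be a backward flow for $I'$ on $[t_0,T]$, with states $\sigma'_l$, and put $d=g'-g$. Then

$$\begin{aligned}\log\frac{\rho^{I'}_{T-t_0}(g'_{t_0})}{\rho^I_{T-t_0}(g_{t_0})}={}&\langle\lambda_{t_0},d_{t_0}\rangle-\frac12|d_T|^2\\&+\int_{t_0}^T\sum_l\Big(H_l(\sigma'_l)-H_l(\sigma_l)-\langle\nabla_\theta H_l(\sigma_l),X_ld_t\rangle\Big)dt.\end{aligned} \tag{9}$$

To see this, note that $\log\rho_0(g'_T)-\log\rho_0(g_T)=\langle\lambda_T,d_T\rangle-\frac12|d_T|^2$, and that

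$$\partial_t\langle\lambda_t,d_t\rangle=\sum_l\Big(\langle X_l\lambda_t,f_l(\sigma'_l)-f_l(\sigma_l)\rangle-\langle\nabla_\theta H_l(\sigma_l),X_ld_t\rangle\Big).$$

Integrating, and adding the difference of the Laplacian terms in (1), gives (9).

Under (7), we also have $|\partial_td_t|\le C(|d_t|+|I\triangle I'|^{1/2})$. Gronwall's inequality yields

$$|d_t|\le C\big(|d_{t_0}|+|I\triangle I'|^{1/2}\big). \tag{10}$$

## Appendix B. Interactions between examples

We prove Lemma 5. Fix a dataset satisfying (7), and let $g$ be the backward flow for $[n]$ started at $h$. With $|\cdot|_\infty$ the maximum norm, put

$$M_t=1+\max_l|X_l\lambda_t|_\infty,\qquad M=\frac1T\int_0^TM_t\,dt.$$

We show that $M\le C\log m$ with conditional probability at least $1-m^{-2}$, and that $\|J\|\le CM$ for every $h$. Together with (A3), these facts prove the lemma.

### B.1. The adjoint state

Fix $t_0$ and $\varepsilon>0$, and let $\xi$ be $\pm\varepsilon$ times a row of some $X_l$. Apply (9) with $I'=I=[n]$ and $d_{t_0}=\xi$. By (7), (10) and Taylor's theorem,

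$$\log\frac{\rho^{[n]}_{T-t_0}(g_{t_0}+\xi)}{\rho^{[n]}_{T-t_0}(g_{t_0})}\ge\langle\lambda_{t_0},\xi\rangle-C_0\varepsilon^2M,$$

for a constant $C_0$. Given the dataset, $g_{t_0}$ has density $\rho^{[n]}_{T-t_0}$, so the density ratio has mean one. Summing over the $2pn$ choices of $\xi$,

$$\mathbb E\big[e^{\varepsilon(M_{t_0}-1)-C_0\varepsilon^2M}\,\big|\,s\big]\le2pn.$$

Average over $t_0$, apply Jensen's inequality, and take $\varepsilon=1/(2C_0)$. This gives $\mathbb E[e^{cM}|s]\le Cn$, and Markov's inequality gives the claim on $M$.

### B.2. First differences

The estimates in the rest of this appendix are deterministic and uniform in $t$, which we omit from the notation. Let $g^{(i)}$ be the backward flow from $h$ with example $i$ removed. Set

$$d_i=g^{(i)}-g,\qquad a_{li}=(X_ld_i,-\mathbf 1_{l=i}).$$

By (10), we have $|d_i|\le C$ and $\sum_l|a_{li}|^2\le C$.

For a unit vector $v\in\mathbb R^n$, define $\bar a_l=\sum_iv_ia_{li}$ and $\tilde a_l=\sum_i|v_i||a_{li}|^2$. Let $\alpha$ be the operator norm of the matrix with columns $d_i$. Since $X_l$ has only $p$ rows, $\sum_i|a_{li}|^2\le C(1+\alpha)^2$. By (7), $\sum_l|\bar a_l|^2\le C(1+\alpha)^2$. By Cauchy–Schwarz,

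$$\sum_l\tilde a_l^2\le\sum_l\Big(\sum_i|a_{li}|^2\Big)\Big(\sum_iv_i^2|a_{li}|^2\Big)\le C(1+\alpha)^2.$$

Taylor's theorem gives

$$\partial_t\sum_iv_id_i=\sum_lX_l^\top\big(Df_l(\sigma_l)\bar a_l+O(\tilde a_l)\big),$$

and by (7) the right side has norm at most $C(1+\alpha)$. Integrating and taking the supremum over $v$, Gronwall's inequality gives $\alpha\le C$. Hence

$$\Big|\sum_iv_id_i\Big|\le C,\qquad\sum_l|a_{li}|^2\le C,\qquad\sum_i|a_{li}|^2\le C,\qquad\sum_l\big(|\bar a_l|^2+\tilde a_l^2\big)\le C. \tag{11}$$

The same argument applies when $g$ is the backward flow for any subset $I$, with $i$ ranging over $I$ and $l$ over $[n]$.

### B.3. Second differences

For $i\ne j$, let $g^{(ij)}$ be the backward flow from $h$ with both examples removed. Set

$$d_{ij}=g^{(ij)}-g^{(i)}-g^{(j)}+g,\qquad a_{lij}=(X_ld_{ij},0).$$

For a function $H$ on $\mathbb R^p\times[0,1]$ whose derivatives of orders $1$ to $4$ are bounded by $C$, define $P_{li}=DH(\sigma_l+a_{li})-DH(\sigma_l)$ and

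$$R_{lij}(H)=H(\sigma_l+a_{li}+a_{lj}+a_{lij})-H(\sigma_l+a_{li})-H(\sigma_l+a_{lj})+H(\sigma_l)-DH(\sigma_l)a_{lij}.$$

Dropping the index $l$, we have

$$R_{ij}=O\big(|a_i||a_j|+|a_{ij}|\big), \tag{12}$$

$$R_{ij}=P_i(a_j+a_{ij})+O\big(|a_i||a_j|^2+|a_j||a_{ij}|+|a_{ij}|^2\big), \tag{13}$$

$$R_{ij}=P_i(a_j+a_{ij})+P_j(a_i+a_{ij})-D^2H(\sigma)[a_i,a_j]+O\big(|a_i|^2|a_j|^2+|a_{ij}|^2\big). \tag{14}$$

Indeed, $R_{ij}$ equals

$$\int_0^1\!\!\int_0^1D^2H(\sigma+xa_i+ya_j)[a_i,a_j]\,dx\,dy+\int_0^1\big(DH(\sigma+a_i+a_j+xa_{ij})-DH(\sigma)\big)a_{ij}\,dx,$$

which gives (12). Removing $a_j$ and $a_{ij}$ from the arguments of the derivatives gives (13). For (14), remove $a_{ij}$ from the argument, and apply the expansion $Q(\sigma+a+a')=Q(\sigma+a)+Q(\sigma+a')-Q(\sigma)+O(|a||a'|)$ to $Q=D^2H$ and $Q=DH$.

The second differences start at zero and satisfy

$$\partial_td_{ij}=\sum_lX_l^\top\big(Df_l(\sigma_l)a_{lij}+R_{lij}(f_l)\big). \tag{15}$$

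Let $q_{ij}=\sum_l|a_{li}|^2|a_{lj}|^2$. By (7) and (12), $|\partial_td_{ij}|\le C(|d_{ij}|+\sqrt{q_{ij}})$, so $|d_{ij}|^2\le C\int_0^Tq_{ij}\,dt$. Using (11), we obtain

$$\sum_iq_{ij}\le C,\qquad\sum_{i:\,i\ne j}|d_{ij}|^2\le C,\qquad\sum_{j:\,j\ne i}|a_{lij}|^2\le C. \tag{16}$$

For the last bound, note that $a_{lij}+a_{lj}$ is the first difference $a_{lj}$ computed for the set $[n]\setminus\{i\}$, to which (11) also applies.

We need one estimate that retains cancellation in $j$. Fix a unit vector $v$ and put $\bar d_i=\sum_{j\ne i}v_jd_{ij}$. From (11), (13), (16) and Cauchy–Schwarz,

$$\Big|\sum_{j\ne i}v_jR_{lij}(f_l)\Big|\le C\bigg(|a_{li}|\big(|\bar a_l|+\tilde a_l+|v_i|\big)+|X_l\bar d_i|+\Big(\sum_{j\ne i}v_j^2|a_{lij}|^2\Big)^{1/2}\bigg).$$

Square and sum over $l$ and $i$. The first term contributes at most $C$, by (11). The second contributes at most $C\sum_i|\bar d_i|^2$, by (7). The third contributes at most $C\sum_jv_j^2\sum_{i\ne j}|d_{ij}|^2\le C$. So (15) gives $\sum_i|\partial_t\bar d_i|^2\le C(1+\sum_i|\bar d_i|^2)$, and Gronwall's inequality yields

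$$\sum_i|\bar d_i|^2\le C. \tag{17}$$

### B.4. The operator norm

Apply (9) with $t_0=0$ to $g^{(ij)}$, $g^{(i)}$ and $g^{(j)}$, and subtract. We get

$$J_{ij}=-\Big(\langle d_i,d_j\rangle+\langle d_i+d_j,d_{ij}\rangle+\tfrac12|d_{ij}|^2\Big)\Big|_{t=T}+\int_0^T\sum_lR_{lij}(H_l)\,dt. \tag{18}$$

Expand $R_{lij}(H_l/M_t)$ by (14), multiply by $v_iv_j$, and sum over $l$ and $i\ne j$. There are three kinds of terms.

*Terms without $a_{lij}$.* Taylor's theorem gives $|\sum_iv_iP_{li}|\le C(|\bar a_l|+\tilde a_l)$. After adding and subtracting the diagonal $i=j$, these terms total at most

$$C\sum_l\big(|\bar a_l|+\tilde a_l\big)|\bar a_l|+C\sum_iv_i^2\sum_l|a_{li}|^2\le C.$$

*Terms linear in $a_{lij}$.* By symmetry in $(i,j)$, (11) and (17), they total at most

$$C\sum_i|v_i|\sum_l|a_{li}||X_l\bar d_i|\le C\sum_i|v_i||\bar d_i|\le C.$$

*Remainders.* They total at most $C\sum_{i\ne j}(v_i^2+v_j^2)(q_{ij}+|d_{ij}|^2)$, which is bounded by (16).

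The three terms at $t=T$ in (18) contribute at most $C$ each, by (11), (17) and (16) respectively. Thus $|v^\top Jv|\le C+C\int_0^TM_t\,dt\le CM$. As $J$ is symmetric, $\|J\|\le CM$. $\blacksquare$

## Appendix C. The effect of one example

We prove Lemma 4 by a leave-one-out argument, of a type familiar from high-dimensional regression (El Karoui et al., 2013). By symmetry, take $i=n$, and let $I=[n-1]$.

Under the probability measure $\mathbb Q=r_n\mathbb P_n$, the hypothesis $h$ is trained on $I$ from a Gaussian $h_0$, and $z_n$ is independent of $(s_I,h_0)$. We need an event $F$ such that $\mathbb Q(F^c)\le Cm^{-2}$ and $\mathbb E_{\mathbb Q}[r_n\mathbf 1_F]\le C$.

Let $g$ be the backward flow for $I$ started at $h$, so that $g_T=h_0$. Write its adjoint state as $\lambda_t=-h_0+\nu_t$, and let $U(t,t')$ be the propagator of the linear equation with matrix $\nabla^2\mathcal C_I(g_t)$. All these objects are functions of $(s_I,h_0)$. Below, sums and maxima over $l$ run over $I$.

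Let $F^0$ be the event that (7) holds for $s_I$ and that $\sum_l|X_lh_0|^2\le Cm$. Given such an $s_I$, this sum is dominated by $\kappa^2$ times a chi-squared variable with $pm$ degrees of freedom. So $F^0$ has probability at least $1-2m^{-2}$, for $C$ large enough. On $F^0$, equation (8) gives $|\partial_t\nu_t|\le C(\sqrt m+|\nu_t|)$ with $\nu_T=0$. Therefore

$$|\nu_t|\le C\sqrt m,\qquad\sum_l|X_l\lambda_t|^2\le Cm,\qquad\|U(t,t')\|\le C. \tag{19}$$

Define

$$y_l(t)=\sqrt m\int_0^t\|X_lU(t,t')X_n^\top\|\,dt',\qquad Y_0=\int_0^T|X_n\nu_t|\,dt,$$

$$Y_1=\int_0^T\max_ly_l(t)\,dt,\qquad Y_2=\frac1m\int_0^T\sum_l|X_l\lambda_t|^2\,y_l(t)^2\,dt.$$

Condition on $(s_I,h_0)\in F^0$. The norm $\|X_lUX_n^\top\|$ is at most a sum of $p$ terms $|X_nv|$, where the vectors $v$ are fixed and have norm at most $C$. By (A2) and Jensen's inequality, $\mathbb Ee^{cy_l(t)^2}\le2$. In the same way, using (19),

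$$\mathbb Ee^{cY_0^2}\le2,\qquad\mathbb Ee^{cY_1^2}\le2m,\qquad\mathbb Ee^{cY_2}\le2. \tag{20}$$

Let $F$ be the event that $F^0$ holds, that (7) holds for the whole dataset, and that $Y_1\le C\sqrt{\log m}$. For $C$ large enough, $\mathbb Q(F^c)\le4m^{-2}$. Since $h_0=g_T$, this event is determined by $(s,h)$.

We now work on $F$. Let $g'$ be the backward flow for $[n]$ from $h$, and put $d=g'-g$ and $\eta_t=\max_l|X_ld_t|$. By (10), $|d_t|\le C$. Taylor's theorem and (7) give

$$\partial_td_t=\nabla^2\mathcal C_I(g_t)d_t+X_n^\top\nabla\phi_n(X_ng'_t)+\zeta_t,\qquad|\zeta_t|\le C\Big(\sum_l|X_ld_t|^4\Big)^{1/2}\le C\eta_t.$$

By Duhamel's formula, $d=d'+d''$, where $d'$ is the response to the term in $X_n$ and $d''$ is the response to $\zeta$. They satisfy

$$|d'_t|\le C,\qquad|X_ld'_t|\le\frac{Cy_l(t)}{\sqrt m},\qquad|d''_t|\le C\int_0^t\eta_{t'}\,dt'.$$

Hence $\eta_t\le C\max_ly_l(t)/\sqrt m+C\int_0^t\eta_{t'}\,dt'$. Gronwall's inequality gives

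$$|d''_t|\le\frac{CY_1}{\sqrt m}\le C\sqrt{\frac{\log m}{m}}. \tag{21}$$

Next apply (9) with $t_0=0$. Since $n\notin I$, both $H_n(\sigma_n)$ and $\nabla_\theta H_n(\sigma_n)$ vanish. So

$$|\log r_n|\le C\big(1+|X_nh_0|+Y_0\big)+C\int_0^T\sum_l|X_l\lambda_t|\big(|X_ld'_t|^2+|X_ld''_t|^2\big)\,dt.$$

By (19) and (21), the terms in $d''$ contribute at most $C(\log m)/\sqrt m\le C$. For the terms in $d'$, use $|X_l\lambda_t|\le K+|X_l\lambda_t|^2/K$. We obtain a constant $C_1$ such that, for every $K\ge1$,

$$\log r_n\le C_1\Big(K+|X_nh_0|+Y_0+\frac{Y_2}{K}\Big).$$

Choose $K=\max\{1,3C_1/c\}$, with $c$ as in (20). Given a dataset satisfying (7), the vector $X_nh_0$ is a centred Gaussian in $\mathbb R^p$ with covariance at most $\kappa^2\mathrm{Id}$. Together with (20), this shows that each of

$$e^{3C_1|X_nh_0|}\mathbf 1_F,\qquad e^{3C_1Y_0}\mathbf 1_F,\qquad e^{3C_1Y_2/K}\mathbf 1_F$$

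has $\mathbb Q$-expectation at most $C$. Hölder's inequality gives $\mathbb E_{\mathbb Q}[r_n\mathbf 1_F]\le C$. $\blacksquare$
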